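# Proximal policy learning over unbounded horizons: the exact minimax exponent and the limits of weight capping

Claude

*Autonomous unpublished manuscript*

**Abstract:** Proximal methods correct for latent confounding by multiplying treatment bridges along a trajectory, and they stabilize the product by capping it. We determine what is achievable when the horizon is not fixed. For a given one-stage proxy design and arbitrary history-dependent dynamics, the minimax discounted regret from $n$ trajectories, over stagewise policy classes of VC dimension $v$, is $(v/n)^{\theta^\star/2+o(1)}$. Here $\theta^\star=\sup\{\theta<1:\gamma N(\theta)\le1\}$, $\gamma$ is the discount factor, and $N(\theta)$ is a complex interpolation norm of the one-stage bridge. The slope of $\log N$ at zero gives the exact exponential sample size for long undiscounted horizons. With finite proxies, the exponent is attained without knowing the bridge, the latent space, or the exponent. For positive bridges, capped weighting is polynomially suboptimal outside the root-$n$ regime unless a worst-case bridge equals the latent inverse propensity. In a logistic–Gaussian design with proxy noise $\sigma$, capping has exponent $O(\sigma^{-2})$, whereas the minimax exponent is of order $1/\log\sigma$.

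**Keywords:** proximal causal learning; sequential policy learning; curse of horizon; minimax regret; complex interpolation

**Mathematics Subject Classification:** 62C20, 62D20, 46B70, 68T05

**Notation.** At stage $t$, $X_t$ is the observed covariate, $U_t$ the latent confounder, $Z_t$ and $W_t$ the two proxies, $A_t$ the action, and $Y_t$ the reward. We write $S_t=(U_t,W_t)$. Expectations under the logging law and under a policy are $\mathbb E_b$ and $\mathbb E_\pi$, and $P_n$ is the empirical mean. The imaginary unit is $\mathrm i$, and $\mathbb S=\{\zeta:0\le\operatorname{Re}\zeta\le1\}$. All sample spaces are standard Borel.

## 1. Introduction

A treatment rule learned from observational trajectories faces two obstacles. Hidden variables may drive both actions and rewards, and few trajectories follow the rule for long. Proximal causal inference addresses the first obstacle with a pair of proxies [2]. A treatment bridge replaces the unavailable inverse propensity [3, 4], and longitudinal bridges identify values over several stages [5, 6]. The second obstacle then becomes more severe, because the variance of a product of bridges grows geometrically.

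Bai, Fang and Chen [1] cap these products. They fix the horizon and assume that the cumulative weights have tails of order $u^{-(1+\alpha)}$. For $\alpha<1$, under calibration and nuisance conditions, they obtain regret of order $(v/n)^{\alpha/(1+\alpha)}$ up to logarithms. Their lower bound uses a degenerate confounder, and they name growing horizons as their first open direction. This leaves two questions. What does a long horizon cost when the confounder is really hidden? Is that cost set by the tail of the weights?

Markov structure can remove the curse of horizon, with or without confounding [7, 8]. Particular constructions with history-dependent logging show that it can also persist [9, 10]. Without confounding, Hu and Wager [11] find a polynomial minimax rate for mixing systems in terms of a worst-case overlap constant. Chatterjee and Diaconis [12] show that importance sampling with exact weights needs a sample size exponential in relative entropy. None of these results gives the exponent for a specified noisy proxy.

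The closest methods come from functional estimation. Minimax risks of linear functionals are dual to two-point testing problems [13, 14], but here the resulting convex program grows exponentially with the horizon. In population recovery, such programs have been evaluated for erasure and bit-flip channels by complex analysis [15–17]. We borrow both the duality and the use of the three-lines principle from that literature. The additional step is to use Calderón's interpolation method [18] to reduce the whole longitudinal problem to one stage, for every design in our model.

There are four contributions. First, we determine the minimax exponent for discounted policy learning (Corollary 6.1) and the exponential sample-size threshold for undiscounted learning (Theorem 6.4). Second, we construct optimal weights, which split the bridge into priced pieces and damp the terms of high total price. Third, with finite proxies we attain the exponent when the bridge is unknown, with no calibration assumption (Theorem 6.3). Fourth, we characterize when the tail exponent $\alpha/(1+\alpha)$ is optimal for positive bridges (Theorem 7.1).

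## 2. Problem formulation

### 2.1. Designs, environments, and policy value

A known map $c(\cdot)$ sends covariates onto a finite set of strata. Each stratum $c$ has a finite nonempty set $\mathcal J_c$ of *regimes*. Regime $j$ is a law $m_j$ of $(S,Z,A)$, with $A\in\{0,1\}$. We call this collection the *design*.

An *environment* draws an unobserved random seed $\Xi$ and then proceeds as follows at stages $t=1,2,\ldots$.

1. It produces $X_t$ and an unobserved regime $J_t\in\mathcal J_{c(X_t)}$ as measurable functions of $\Xi$ and $(S_s,A_s)_{s<t}$.
2. Given everything so far, $(S_t,Z_t,A_t)$ is drawn from $m_{J_t}$.
3. It produces $Y_t\in[-1,1]$ as a measurable function of $\Xi$ and $(S_s,A_s)_{s\le t}$.

These functions are arbitrary, so treatment carryover and unlimited hidden memory are allowed. The negative-control restriction is that no $Z_s$ enters steps 1 and 3.

We observe $n$ independent trajectories $(X_t,W_t,Z_t,A_t,Y_t)_{t\ge1}$. Let $H_t=(X_{1:t},A_{1:t-1},Y_{1:t-1})$. A policy $\pi=(\pi_t)$ overwrites $A_t$ by $\pi_t(H_t)$. For $0<\gamma<1$, define

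$$V(\pi)=\sum_{t\ge1}\gamma^{t-1}\mathbb E_\pi Y_t,\qquad \operatorname{Reg}(\widehat\pi)=\sup_{\pi\in\boldsymbol\Pi}V(\pi)-V(\widehat\pi).$$

The minimax regret is $\mathfrak M_n=\inf_{\widehat\pi}\sup\mathbb E\operatorname{Reg}(\widehat\pi)$, where the supremum is over all environments for the design.

### 2.2. Bridges and admissible policies

A *cell* is a pair $\kappa=(c,a)$ of a stratum and an action. Put $\kappa_s=(c(X_s),A_s)$ and $I_t^\pi=\prod_{s\le t}\mathbf 1\{A_s=\pi_s(H_s)\}$.

**Assumption 2.1** (Treatment bridge). Each cell $\kappa=(c,a)$ has a real function $q_\kappa$ such that, for all $j\in\mathcal J_c$,

$$\mathbb E_j[\mathbf 1(A=a)q_\kappa(Z)\mid S]=1,\qquad \mathbb E_j[\mathbf 1(A=a)q_\kappa(Z)^2]<\infty. \tag{2.1}$$

When $W\perp(Z,A)\mid U$, the first condition is the usual latent bridge equation [1, (2.12)].

**Assumption 2.2** (Policy class). The class is $\boldsymbol\Pi=\prod_t\Pi_t$. Each $\Pi_t$ is countable, contains both constant rules, and has VC dimension at most $v$. The VC dimension of $\Pi_1$ equals $v$.

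Both assumptions are in force throughout. The next lemma is the standard weighting identity [1, 5], stated for functions that need not be bridges.

**Lemma 2.1** (Transport). *For each cell $\kappa=(c,a)$, let $f_\kappa(W,Z)$ be a complex function integrable on $\{A=a\}$ under each $m_j$, $j\in\mathcal J_c$. Put $\bar f_{j,\kappa}(S)=\mathbb E_j[\mathbf 1(A=a)f_\kappa\mid S]$. Then*

$$\mathbb E_b\Big[I_t^\pi Y_t\prod_{s\le t}f_{\kappa_s}(W_s,Z_s)\Big]=\mathbb E_\pi\Big[Y_t\prod_{s\le t}\bar f_{J_s,\kappa_s}(S_s)\Big]. \tag{2.2}$$

*For $f_\kappa=q_\kappa$, both sides equal $\mathbb E_\pi Y_t$.*

*Proof.* Under $\pi$, the seed and $S_1,\ldots,S_t$ determine the covariates, regimes, actions and rewards through stage $t$. On $\{I_t^\pi=1\}$, the logged trajectory takes the same values. The variable $Z_s$ appears only in the $s$th factor. Integrating $(Z_s,A_s)$ against its law given $S_s$ under $m_{J_s}$ replaces that factor and its match indicator by $\bar f_{J_s,\kappa_s}(S_s)$. □

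**Remark 2.1** (The bridge-only model). A design need not describe the latent variable. Suppose that $W$ and $Z$ take finitely many values. Let $\Delta_c(q)$ be the polytope of laws $\nu$ of $(Z,A)$ satisfying

$$\sum_z\nu(z,a)q_{c,a}(z)=1,\qquad a=0,1,$$

and assume it is nonempty. Take $U$ constant, and use one regime for each pair of a value $w$ and a vertex of $\Delta_c(q)$.

This design contains every longitudinal model satisfying the negative-control restriction and the latent bridge equation for $q$, whatever its latent space and logging law. Indeed, the environment can simulate the latent state and $W_t$ from its seed and the past actions. It then computes the conditional law $\nu$ of $(Z_t,A_t)$ and selects a random vertex with mean $\nu$.

## 3. The interpolation norm of a bridge

### 3.1. Bias and variance seminorms

Fix a cell $\kappa=(c,a)$ and write $q=q_\kappa$. For $\mathbf j\in\mathcal J_c^t$, let $\mathbb E_{\mathbf j}$ denote expectation under $m_{j_1}\otimes\cdots\otimes m_{j_t}$. Put

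$$I=\prod_{s\le t}\mathbf 1(A_s=a),\qquad \mathbf S=(S_s)_{s\le t},\qquad \mathbf O=(W_s,Z_s)_{s\le t}.$$

For a complex function $f(\mathbf O)$, define

$$\|f\|_{(0)}=\max_{\mathbf j}\mathbb E_{\mathbf j}\big|\mathbb E_{\mathbf j}[If\mid\mathbf S]\big|,\qquad \|f\|_{(1)}=\max_{\mathbf j}\big(\mathbb E_{\mathbf j}[I|f|^2]\big)^{1/2}. \tag{3.1}$$

The first seminorm measures the bias caused by removing $f$ from a weight. The second measures the sampling cost of keeping it. We have $\|f\|_{(0)}\le\|f\|_{(1)}$ and $\|q^{\otimes t}\|_{(0)}=1$.

Let $\bar m=\sum_{j\in\mathcal J_c}m_j\{(W,Z)\in\cdot,\,A=a\}$, and let $\mathcal E_t$ be the complex space $L^2(\bar m^{\otimes t})$. Its norm is equivalent to $\|\cdot\|_{(1)}$.

An *analytic family* is a bounded continuous map from $\mathbb S$ to a Banach space that is holomorphic in the interior. For a family $F$ in $\mathcal E_t$, set

$$[\![F]\!]=\max_{k=0,1}\ \sup_{y\in\mathbb R}\|F(k+\mathrm iy)\|_{(k)}.$$

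For $0<\theta<1$, define the one-stage quantities

$$N_\kappa(\theta)=\inf\{[\![F]\!]:F\text{ is an analytic family in }\mathcal E_1,\ F(\theta)=q_\kappa\},\qquad N(\theta)=\max_\kappa N_\kappa(\theta). \tag{3.2}$$

Let $\mu_0$ and $\mu_1$ be the harmonic measure of $\mathbb S$ at $\theta$, restricted to the left and right edges. Their masses are $1-\theta$ and $\theta$. Every analytic family satisfies the Poisson formula

$$F(\theta)=\int F(\mathrm iy)\,\mu_0(dy)+\int F(1+\mathrm iy)\,\mu_1(dy). \tag{3.3}$$

In particular, $1\le N_\kappa(\theta)\le\|q\|_{(1)}$.

### 3.2. Reduction to one stage

**Lemma 3.1** (Dual representations). *A linear functional $\ell$ on $\mathcal E_t$, or on its real subspace, satisfies $|\ell|\le\|\cdot\|_{(k)}$ if and only if*

$$\ell(f)=\sum_{\mathbf j}\rho_{\mathbf j}\,\mathbb E_{\mathbf j}[\phi_{\mathbf j}If] \tag{3.4}$$

*for a probability vector $\rho$ and functions $\phi_{\mathbf j}$ of the following type:*

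- *for $k=0$, $\phi_{\mathbf j}$ is a function of $\mathbf S$ with $|\phi_{\mathbf j}|\le1$;*
- *for $k=1$, $\phi_{\mathbf j}$ is a function of $\mathbf O$ with $\mathbb E_{\mathbf j}[I|\phi_{\mathbf j}|^2]\le1$.*

*Consequently, a tensor product of one-stage functionals bounded by $\|\cdot\|_{(k)}$ is bounded by $\|\cdot\|_{(k)}$.*

*Proof.* For $k=0$, the map $f\mapsto(\mathbb E_{\mathbf j}[If\mid\mathbf S])_{\mathbf j}$ carries $\|\cdot\|_{(0)}$ to the norm of a finite $\ell^\infty$-sum of $L^1$ spaces. Extend $\ell$ to that sum by Hahn–Banach. Its dual is the $\ell^1$-sum of the $L^\infty$ spaces, which gives (3.4). For $k=1$, use $L^2$ spaces in the same way. The converses follow from Hölder's inequality. Finally, products of representations of one type are again of that type, and elementary tensors span a dense subspace of $\mathcal E_t$. □

The next theorem says that coordinating the stages cannot improve on a product family $F^{\otimes t}$.

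**Theorem 3.1** (Tensorization). *Every analytic family $\Phi$ in $\mathcal E_t$ with $\Phi(\theta)=q^{\otimes t}$ satisfies $[\![\Phi]\!]\ge N_\kappa(\theta)^t$.*

*Proof.* We use Calderón's duality theorem [18], [19, Corollary 4.5.2]. If $(B_0,B_1)$ is a Banach couple, $B_0\cap B_1$ is dense in both spaces, and one space is reflexive, then

$$[B_0,B_1]_\theta^*=[B_0^*,B_1^*]_\theta$$

with equal norms. The norm of $[B_0,B_1]_\theta$ is the infimum in (3.2), formed with the norms of $B_0,B_1$ and with families vanishing at infinity on both edges.

Fix $0<\delta<1$. Let $B_0$ and $B_1$ be $\mathcal E_1$ with the equivalent norms $\max\{\|f\|_{(0)},\delta\|f\|_{(1)}\}$ and $\|f\|_{(1)}$. The norm of $q$ in $[B_0,B_1]_\theta$ is at least $N_\kappa(\theta)$. Duality therefore gives an analytic family $G$ in $\mathcal E_1^*$ with

$$\|G(k+\mathrm iy)\|_{B_k^*}\le1\quad(k=0,1),\qquad |G(\theta)q|\ge N_\kappa(\theta)-\delta.$$

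By Lemma 3.1, $|G(1+\mathrm iy)^{\otimes t}f|\le\|f\|_{(1)}$.

On the left edge, Hahn–Banach gives $G(\mathrm iy)=\lambda\ell_0+(1-\lambda)\delta\ell_1$, where $\lambda\in[0,1]$ and $|\ell_k|\le\|\cdot\|_{(k)}$. Expand the tensor power. The functional $\ell_0^{\otimes t}$ is bounded by $\|\cdot\|_{(0)}$. Every other term carries a factor $\delta$, and all its one-stage functionals are bounded by $\|\cdot\|_{(1)}$. Hence

$$|G(\mathrm iy)^{\otimes t}f|\le\|f\|_{(0)}+\delta\|f\|_{(1)}.$$

Identify $\mathcal E_t^*$ with $L^2(\bar m^{\otimes t})$ through the bilinear pairing. Then $\zeta\mapsto G(\zeta)^{\otimes t}\Phi(\zeta)$ is a scalar analytic family, and (3.3) yields

$$(N_\kappa(\theta)-\delta)^t\le[\![\Phi]\!]+\delta\sup_\zeta\|\Phi(\zeta)\|_{(1)}.$$

Let $\delta\downarrow0$. □

The best bias–variance tradeoff over all weights of length $t$ is

$$K_t(\epsilon)=\inf_{f\in\mathcal E_t}\big\{\|q^{\otimes t}-f\|_{(0)}+\epsilon\|f\|_{(1)}\big\}. \tag{3.5}$$

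It satisfies $K_t(\epsilon)\le1=K_t(1)$. We combine Theorem 3.1 with the classical comparison of real and complex interpolation [19, Section 4.7].

**Corollary 3.1** (Growth of the tradeoff). *For $0<\theta<\vartheta<1$,*

$$\frac{\vartheta-\theta}{8}N_\kappa(\theta)^t\le\sup_{0<\epsilon\le1}\epsilon^{-\vartheta}K_t(\epsilon)\le N_\kappa(\vartheta)^t. \tag{3.6}$$

*Moreover, $\theta^{-1}\log N_\kappa(\theta)$ is nondecreasing.*

*Proof.* Suppose $F(\vartheta)=q$. Apply (3.3) at $\vartheta$ to $\epsilon^{\vartheta-\zeta}F(\zeta)^{\otimes t}$, and take $f$ to be the integral over the right edge. The two terms of (3.5) are at most $(1-\vartheta)\epsilon^\vartheta[\![F]\!]^t$ and $\vartheta\epsilon^\vartheta[\![F]\!]^t$. This proves the upper bound.

Let $B\ge1$ be the supremum in (3.6). For integers $r\ge0$, choose $f_r$ with

$$\|q^{\otimes t}-f_r\|_{(0)}+e^{-r}\|f_r\|_{(1)}\le2Be^{-r\vartheta}.$$

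We may take $f_0=0$. Since $\vartheta<1$, we may also take $f_{r_0}=q^{\otimes t}$ for some large $r_0$. For $k=0,1$, we have $\|f_r-f_{r-1}\|_{(k)}\le8Be^{r(k-\vartheta)}$. Thus

$$\Phi(\zeta)=\sum_{r=1}^{r_0}e^{r(\theta-\zeta)}(f_r-f_{r-1})$$

satisfies $\Phi(\theta)=q^{\otimes t}$ and $[\![\Phi]\!]\le8B/(\vartheta-\theta)$. Theorem 3.1 gives the lower bound.

For $u\in(\theta/\vartheta,1)$, we have $K_t(\epsilon)\le K_t(\epsilon)^u\le\epsilon^{u\vartheta}N_\kappa(\vartheta)^{ut}$. Apply the lower bound with $u\vartheta$ in place of $\vartheta$, take $t$th roots, and let $t\to\infty$. This gives $N_\kappa(\theta)\le N_\kappa(\vartheta)^u$. Now let $u\downarrow\theta/\vartheta$. □

## 4. Split and gated weights

### 4.1. Priced splittings

A *splitting* of $q_\kappa$ is a finite decomposition $q_\kappa=\sum_rf_{\kappa,r}$ into real elements of $\mathcal E_1$, together with real *prices* $\lambda_{\kappa,r}$. At a given $\theta$, it defines the analytic family

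$$F_\kappa(\zeta)=\sum_re^{\lambda_{\kappa,r}(\theta-\zeta)}f_{\kappa,r}. \tag{4.1}$$

Its *cost* is $[\![F_\kappa]\!]$.

**Lemma 4.1** (Splittings suffice). *The infimum of the cost over all splittings is $N_\kappa(\theta)$.*

*Proof.* We periodize, as in [20]. Let $F(\theta)=q$. Replacing $F$ by $\{F(\zeta)+\overline{F(\bar\zeta)}\}/2$, assume $F(\bar\zeta)=\overline{F(\zeta)}$. Put

$$\widetilde F(\zeta)=\sum_{m\in\mathbb Z}e^{\delta(\zeta+\mathrm imh-\theta)^2}F(\zeta+\mathrm imh).$$

Given $\eta>0$, choose $\delta$ small and then $h$ large, so that $[\![\widetilde F]\!]\le[\![F]\!]+\eta$ and $\|\widetilde F(\theta)-q\|_{(1)}\le\eta$. As a function of $e^{2\pi\zeta/h}$, $\widetilde F$ is continuous on a closed annulus and holomorphic inside it. The Fejér means of its Laurent series converge uniformly. They have the form (4.1), with real pieces by symmetry. Add the remaining small error at $\theta$ to the piece of price zero. □

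### 4.2. Bias and second moments

Define the gate

$$\psi_\theta(u)=\frac{1-e^{-2\theta u}}{1-e^{-2u}},\qquad\psi_\theta(0)=\theta.$$

It tends to zero at $-\infty$ and to one at $+\infty$. Given a splitting in each cell and a budget $\Lambda\ge1$, set

$$\omega_t=\sum_{r_1,\ldots,r_t}\psi_\theta\Big(\log\Lambda-\sum_{s\le t}\lambda_{\kappa_s,r_s}\Big)\prod_{s\le t}f_{\kappa_s,r_s}(W_s,Z_s). \tag{4.2}$$

Without the gate, this is the usual product of bridges. The gate damps terms whose total price exceeds $\log\Lambda$. The weight is real, may be negative, and does not depend on the policy.

**Proposition 4.1.** *If every splitting has cost at most $M$, then for every environment and policy,*

$$\big|\mathbb E_b[I_t^\pi\omega_tY_t]-\mathbb E_\pi Y_t\big|\le\Lambda^{-\theta}M^t,\qquad \big(\mathbb E_b[I_t^\pi\omega_t^2]\big)^{1/2}\le\Lambda^{1-\theta}M^t. \tag{4.3}$$

*Proof.* The function $x+\mathrm iy\mapsto e^{\mathrm iuy}\sinh(ux)/\sinh u$ is bounded and harmonic. Hence $\int e^{\mathrm iuy}\mu_1(dy)=\sinh(\theta u)/\sinh u$, and

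$$\psi_\theta(u)=\int e^{u(1+\mathrm iy-\theta)}\mu_1(dy).$$

Put $\Phi(\zeta)=\Lambda^{\zeta-\theta}\prod_{s\le t}F_{\kappa_s}(\zeta)(W_s,Z_s)$. By (3.3),

$$\omega_t=\int\Phi(1+\mathrm iy)\,\mu_1(dy),\qquad\Phi(\theta)-\omega_t=\int\Phi(\mathrm iy)\,\mu_0(dy).$$

The regime and the target action at stage $s$ are determined before $(S_s,Z_s,A_s)$ is drawn. Conditioning one stage at a time therefore gives

$$\mathbb E_b[I_t^\pi|\Phi(1+\mathrm iy)|^2]\le\Lambda^{2(1-\theta)}M^{2t}.$$

Minkowski's inequality proves the second bound.

For the first bound, apply (2.2) with $f_\kappa=F_\kappa(\mathrm iy)$ before taking absolute values. Under $\pi$, each factor $|\bar f_{J_s,\kappa_s}(S_s)|$ has conditional mean at most $M$. Thus $|\mathbb E_b[I_t^\pi\Phi(\mathrm iy)Y_t]|\le\Lambda^{-\theta}M^t$. Integrate against $\mu_0$ and use $\mathbb E_b[I_t^\pi\Phi(\theta)Y_t]=\mathbb E_\pi Y_t$. □

**Remark 4.1.** The prices in Lemma 4.1 can be placed on one lattice. The sum (4.2) is then computed by multiplying $t$ Laurent polynomials, in time polynomial in $t$.

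## 5. The split–gate procedure

### 5.1. Known design

Choose $\theta$, a splitting in each cell, and a number $T$ of stages. Let $M$ bound the costs, and put $\Lambda=\sqrt{n/v}$ and $B_t=\Lambda^{1-\theta}M^t$. Let $\widetilde\omega_t$ be $\omega_t$ clipped to $[-\Lambda B_t,\Lambda B_t]$; this last step serves only to obtain uniform concentration. Define

$$\widehat V(\pi)=\sum_{t\le T}\gamma^{t-1}P_n[I_t^\pi\widetilde\omega_tY_t]. \tag{5.1}$$

Return a policy $\widehat\pi\in\boldsymbol\Pi$ that maximizes $\widehat V$ to within $1/n$. In the discounted problem, take $T=\lceil\log\Lambda/\log(1/\gamma)\rceil$.

### 5.2. Unknown bridge

In the bridge-only model, define the first-stage matrices

$$\Gamma_{c,a}(w,z)=\mathbb P\{c(X_1)=c,\ W_1=w,\ Z_1=z,\ A_1=a\}.$$

Equation (2.1) implies the observed bridge equation

$$\sum_z\Gamma_{c,a}(w,z)q_{c,a}(z)=\mathbb P\{c(X_1)=c,\ W_1=w\}. \tag{5.2}$$

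**Algorithm 1** (Adaptive split–gate learning).

1. On half of the sample, solve the empirical version of (5.2) by least squares to obtain $\widehat q$.
2. Put $\delta_n=\log n/\sqrt n$. Let $\widehat\Delta_c$ be the set of laws $\nu$ with $|\sum_z\nu(z,a)\widehat q_{c,a}(z)-1|\le\delta_n$ for both actions.
3. Compute costs with $\widehat\Delta_c$ in place of $\Delta_c(q)$. Call $\theta\in(0,1)$ feasible if every $\widehat q_\kappa$ has a splitting of cost at most $1/\gamma$. Choose a feasible $\widehat\theta$ within $1/\log n$ of the supremum, together with such splittings.
4. Apply Section 5.1 to the other half with $M=1/\gamma$, projecting $\widehat V$ onto $[-1/(1-\gamma),1/(1-\gamma)]$ before maximizing.

If a step cannot be completed, set $\widehat V=0$ and return any policy. For measurability, one may restrict $\theta$, the prices, and the pieces of nonzero price to rational values. Lemma 4.1 is unaffected, because $2\pi/h$ may be taken rational.

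## 6. Minimax regret theory

### 6.1. The critical exponent

Define

$$\theta^\star=\sup\{\theta\in(0,1):\gamma N(\theta)\le1\}. \tag{6.1}$$

The monotonicity in Corollary 3.1 shows that $\theta^\star>0$ and that $\gamma N(\theta)<1$ for every $\theta<\theta^\star$. Constants below may depend on the design, on $\gamma$, and on the displayed exponent. They do not depend on $n$ or $v$.

### 6.2. Lower bound

Fix a cell $(c,a)$. Draw a random sequence $\mathbf J\in\mathcal J_c^t$, and then draw $t$ stages independently from these regimes. A *$(t,\epsilon,b)$-witness* is a law for $\mathbf J$ and a function $\phi(\mathbf J,\mathbf S)\in[-1,1]$ such that

$$\mathbb E\phi=b\ge0,\qquad\mathbb E[I\bar\phi^2]\le\epsilon^2,\qquad\text{where }\bar\phi=\mathbb E[\phi\mid\mathbf O,I=1].$$

Such a function changes a value by $b$ while being hard to detect. Concatenating $r$ independent copies and multiplying their functions gives an $(rt,\epsilon^r,b^r)$-witness.

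**Lemma 6.1** (Existence of witnesses). *For every $t$ and $\epsilon>0$, there is a $(t,\epsilon,K_t(\epsilon)/2)$-witness.*

*Proof.* The right side of (3.5) is a seminorm evaluated at $q^{\otimes t}$, and this seminorm is dominated by both $\|\cdot\|_{(0)}$ and $\epsilon\|\cdot\|_{(1)}$. Hahn–Banach gives a real functional $\ell$, dominated by both, with $\ell(q^{\otimes t})=K_t(\epsilon)$.

By Lemma 3.1, $\ell$ has a representation (3.4) with weights $\rho$ and $|\phi_{\mathbf j}(\mathbf S)|\le1$. The same lemma and Cauchy–Schwarz give a probability vector $\rho'$ such that

$$\ell(f)^2\le\epsilon^2\sum_{\mathbf j}\rho'_{\mathbf j}\mathbb E_{\mathbf j}[If^2].$$

Draw $\mathbf J$ from $(\rho+\rho')/2$ and put $\phi=\phi_{\mathbf J}\rho_{\mathbf J}/(\rho_{\mathbf J}+\rho'_{\mathbf J})$. Then $\mathbb E[\phi If]=\ell(f)/2$, and its absolute value is at most $\epsilon(\mathbb E[If^2])^{1/2}$. Taking $f=q^{\otimes t}$ gives $\mathbb E\phi=K_t(\epsilon)/2$. Taking $f=\bar\phi$ gives $\mathbb E[I\bar\phi^2]\le\epsilon^2$. □

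**Lemma 6.2** (From a witness to regret). *If a $(t,\epsilon,b)$-witness exists and $\epsilon^2\le v/n$, then $\mathfrak M_n\ge\gamma^tb/16$. The same holds for $\gamma=1$ and horizon $t+1$.*

*Proof.* Let $\Pi_1$ shatter $x_1,\ldots,x_v$. For $\tau\in\{-1,1\}^v$, construct the following environment. Set $X_1=x_i$ with $i$ uniform, and let later covariates equal a fixed point of stratum $c$. Stages $2,\ldots,t+1$ use the witness sequence $\mathbf J$, drawn independently of $i$. All other stages use a fixed regime of the appropriate stratum.

Given $i$ and $(\mathbf J,\mathbf S)$, draw $(W',Y')\in\{-1,1\}^2$ with probabilities

$$\tfrac14\{1+\phi\cdot(w'+\tau_iy')/4\}. \tag{6.2}$$

Set $Y_{t+1}=Y'$ if the first $t+1$ actions are $(1,a,\ldots,a)$. All other rewards are zero. We also reveal $W'$ to the learner, which can only help it.

Under a policy, the history through stage $t+1$ is determined by $i$. Let $\chi_i(\pi)$ indicate that $\pi$ plays the rewarded sequence from $x_i$. Then

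$$V_\tau(\pi)=\frac{\gamma^tb}{4v}\sum_i\tau_i\chi_i(\pi).$$

By Assumption 2.2, $\boldsymbol\Pi$ realizes every $\chi\in\{0,1\}^v$. Regret is therefore $\gamma^tb/(4v)$ times the number of indices with $\chi_i\ne\mathbf 1(\tau_i=1)$.

Changing $\tau_i$ affects the observed law only when $X_1=x_i$ and the rewarded sequence is played. On that event, the law of $(W',Y')$ given the other observations is (6.2) with $\bar\phi$ in place of $\phi$. Its four probabilities are at least $1/8$, and each changes by $|\bar\phi|/8$. The conditional $\chi^2$ divergence is thus at most $\bar\phi^2/2$.

It follows that the $n$-sample Kullback–Leibler divergence is at most $n\epsilon^2/(2v)\le1/2$. By Pinsker's inequality, total variation is at most $1/2$. Assouad's lemma [21] gives at least $v/4$ expected errors for some $\tau$. □

**Theorem 6.1** (Minimax lower bound). *For every $\vartheta>\theta^\star$, there is $C<\infty$ such that $\mathfrak M_n\ge C^{-1}(v/n)^{\vartheta/2}$ for all $n\ge v$.*

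*Proof.* If $\vartheta\ge1$, use the one-stage witness $\phi\equiv\sqrt{v/n}$.

Otherwise choose $\theta\in(\theta^\star,\vartheta)$ and a cell with $\gamma N_\kappa(\theta)>1$. By (3.6), $\sup_{\epsilon\le1}\epsilon^{-\vartheta}\gamma^tK_t(\epsilon)\to\infty$. Fix $t$ and $\epsilon$ such that $\gamma^tK_t(\epsilon)/2\ge\epsilon^\vartheta$. Necessarily $\epsilon<1$.

Let $r$ be the least positive integer with $\epsilon^r\le\sqrt{v/n}$. Concatenate $r$ copies of the witness from Lemma 6.1. Lemma 6.2 gives

$$\mathfrak M_n\ge\frac{\epsilon^{r\vartheta}}{16}\ge\frac{\epsilon^\vartheta}{16}\Big(\frac vn\Big)^{\vartheta/2}.\qquad\square$$

**Remark 6.1** (Bounded outcome bridges). In Lemma 6.2, $W'$ is an additional outcome-side proxy for the latent path. Given $i$ and that path, $\tau_iW'$ has the same mean as $Y'$. The lower bound therefore persists when the learner receives an extra proxy that admits an outcome bridge bounded by one and known up to $v$ signs.

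### 6.3. Upper bound

**Theorem 6.2** (Split–gate upper bound). *For $n\ge v$, $0<\gamma\le1$, and $L=\log(en/v)$, the estimator (5.1) satisfies, in every environment,*

$$\mathbb E\sup_{\pi\in\boldsymbol\Pi}\Big|\widehat V(\pi)-\sum_{t\le T}\gamma^{t-1}\mathbb E_\pi Y_t\Big|\le70L\Big(\frac vn\Big)^{\theta/2}\sum_{t\le T}t\gamma^{t-1}M^t. \tag{6.3}$$

*Consequently, for $\gamma<1$ and every $\theta<\theta^\star$, we have $\mathfrak M_n\le C(v/n)^{\theta/2}$.*

*Proof.* Fix $t$ and put $g_\pi=I_t^\pi\widetilde\omega_tY_t$. By (4.3), gating contributes bias at most $B_t/\Lambda$. Clipping contributes at most $B_t^2/(\Lambda B_t)=B_t/\Lambda$. Also $|g_\pi|\le\Lambda B_t$ and $\mathbb E_bg_\pi^2\le B_t^2$.

Sauer's lemma, applied at each stage, shows that $\{g_\pi\}$ has at most $e^d$ restrictions to the sample, where $d=vtL\ge1$. Let $\mathcal R=\mathbb E\sup_\pi|P_n\varepsilon g_\pi|$, with independent Rademacher signs $\varepsilon$. Symmetrization and contraction [22] give

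$$\mathbb E\sup_\pi P_ng_\pi^2\le B_t^2+8\Lambda B_t\mathcal R.$$

The maximal inequality for finite classes then yields $\mathcal R^2\le(4d/n)(B_t^2+8\Lambda B_t\mathcal R)$. Since $d/n=tL/\Lambda^2$,

$$\mathcal R\le2B_t\sqrt{d/n}+32\Lambda B_td/n\le34tLB_t/\Lambda.$$

The expected uniform deviation is at most $2\mathcal R$. Adding the two biases and summing over $t$ proves (6.3).

For $\theta<\theta^\star$, choose $\theta'\in(\theta,\theta^\star)$. Lemma 4.1 supplies splittings at $\theta'$ with $\gamma M<1$, so the sum in (6.3) is bounded. Stages after $T$ contribute at most $\Lambda^{-1}/(1-\gamma)$. Finally, $\operatorname{Reg}(\widehat\pi)\le2\sup_\pi|\widehat V-V|+1/n$, and the gap $\theta'-\theta$ absorbs $L$. □

Theorems 6.1 and 6.2 together give the main result.

**Corollary 6.1** (Exact minimax exponent). *For every design satisfying Assumption 2.1 and every $0<\gamma<1$,*

$$\mathfrak M_n=\Big(\frac vn\Big)^{\theta^\star/2+o(1)}\qquad\text{as }n/v\to\infty,$$

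*uniformly over policy classes satisfying Assumption 2.2.*

### 6.4. Adaptation to an unknown bridge

**Theorem 6.3** (Adaptation without calibration). *Consider the bridge-only model for $q$, with exponent $\theta^\star$. Fix $s_0>0$ and $\theta<\theta^\star$. Over all environments with $|\Gamma_\kappa u|_2\ge s_0|u|_2$ for every cell $\kappa$ and vector $u$, Algorithm 1 satisfies*

$$\mathbb E\sup_\pi|\widehat V(\pi)-V(\pi)|+\mathbb E\operatorname{Reg}(\widehat\pi)\le C(v/n)^{\theta/2},\qquad n\ge v.$$

*The constant may depend on $s_0$. The algorithm uses none of $q$, $s_0$, $\theta$ and $\theta^\star$.*

*Proof.* Both losses are bounded, so we may assume that $n$ is large and $n\ge2v$. Hoeffding's inequality and the singular-value bound give $\|\widehat q-q\|_\infty\le\delta_n$ with probability at least $1-1/n$. On this event,

$$\Delta_c(q)\subseteq\widehat\Delta_c\subseteq\Big\{\nu:\Big|\sum_z\nu(z,a)q_{c,a}(z)-1\Big|\le2\delta_n,\ a=0,1\Big\}. \tag{6.4}$$

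By compactness, the set on the right converges to $\Delta_c(q)$ in Hausdorff distance.

Fix a rational $\theta'\in(\theta,\theta^\star)$ and splittings of $q$ at $\theta'$ with cost strictly below $1/\gamma$. Add $\widehat q-q$ to their pieces of price zero. These families are uniformly bounded on $\mathbb S$. By (6.4), their computed costs are below $1/\gamma$ for all large $n$. Thus $\theta'$ is feasible, and $\widehat\theta\ge\theta'-1/\log n$.

The first inclusion in (6.4) shows that the selected splittings have true cost at most $1/\gamma$. Condition on the first half of the sample. The proofs of Proposition 4.1 and (6.3) use the bridge equation only to identify $\mathbb E_b[I_t^\pi\Phi(\theta)Y_t]$ with $\mathbb E_\pi Y_t$. With $\widehat q$ in place of $q$, Lemma 2.1 bounds the difference by $(1+\delta_n)^t-1$. The discounted sum of these errors is $O(\delta_n)$.

Since $T=O(L)$, the expected uniform error is at most

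$$C\{L^3(v/n)^{\theta'/2}+\delta_n+1/n\}=O\big((v/n)^{\theta/2}\big).$$

The regret bound follows as before. □

**Remark 6.2.** The singular-value condition does not change the minimax exponent, provided some reference environment satisfies it with $2s_0$. In Lemma 6.2, use the reference first stage and zero rewards with probability $1/2$. Otherwise use the hard instance, drawing $J_1$ from its reference law given the stratum. Each $\Gamma_\kappa$ is then a multiple, by at least $1/2$, of its reference value, and the lower bound is only halved.

### 6.5. Growing undiscounted horizons

Let $\mathfrak M_{n,T}$ be the minimax regret for the value $\sum_{t\le T}\mathbb E_\pi Y_t$. By Corollary 3.1, the limit

$$D=\lim_{\theta\downarrow0}\frac{2\log N(\theta)}{\theta}$$

exists. It plays the role that relative entropy plays for exact weights [12].

**Theorem 6.4** (Sample-size threshold). *Fix $v$ and $R>0$, and let $T\to\infty$.*

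*(a) If $R>D$ and $n\ge e^{RT}$, then $\mathfrak M_{n,T}\to0$ exponentially fast.*

*(b) If $R<D$ and $n\le e^{RT}$, then $\liminf\mathfrak M_{n,T}>0$.*

*Proof.* For (a), choose $\theta$ and splittings with $M<e^{R\theta/2}$. Apply (6.3) to $\lceil e^{RT}\rceil$ trajectories.

For (b), choose a cell attaining $D$, so that $N_\kappa(\theta)\ge e^{D\theta/2}$ for all $\theta$. Put $Q=\max\{\|q\|_{(1)},e^{R/2}\}$. Fix $\delta\in(0,1)$ with

$$e^{R/2}(1+\delta)+Q\delta<e^{D/2}.$$

Set $t=T-1$, $\theta=1/T$ and $\epsilon=e^{-RT/2}$. Suppose $K_t(\epsilon)<\delta$. Then some $f$ satisfies $\|q^{\otimes t}-f\|_{(0)}\le\delta$ and $\|f\|_{(1)}\le\delta/\epsilon$. Hence $\|f\|_{(0)}\le1+\delta$ and $\|q^{\otimes t}-f\|_{(1)}\le2Q^T$. Apply Theorem 3.1 to

$$\Phi(\zeta)=\epsilon^{\zeta-\theta}f+(2Q^T/\delta)^{\theta-\zeta}(q^{\otimes t}-f).$$

This gives

$$e^{D(T-1)/(2T)}\le e^{R/2}(1+\delta)+(2/\delta)^{1/T}Q\delta,$$

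which is false for large $T$. Thus $K_t(\epsilon)\ge\delta$, and Lemmas 6.1 and 6.2 yield $\mathfrak M_{n,T}\ge\delta/32$. □

## 7. Comparison with cumulative capping

### 7.1. When the tail exponent is optimal

In this section, assume $q_\kappa>0$. For a regime $j\in\mathcal J_c$ and an action $a$, let $\xi_{j,a}$ be the variable $\mathbf 1(A=a)q_{c,a}(Z)$ under $m_j$. Assume that these variables have finite fourth moments.

Call $(j,a)$ *noiseless* if $q_{c,a}(Z)=1/\mathbb P_j(A=a\mid S)$ almost surely on $\{A=a\}$. In that case the proxy reveals the latent propensity exactly.

Suppose $\gamma\max_{j,a}\|\xi_{j,a}\|_{L^2}>1$. Since $\mathbb E\xi_{j,a}=1$, there is a unique $\alpha\in(0,1)$ with

$$\max_{j,a}\mathbb E(\gamma\xi_{j,a})^{1+\alpha}=1. \tag{7.1}$$

This is Kesten's equation for the tail index of a sum of random products [23]. Call the maximizing pairs *critical*.

With the outcome bridge set to zero, the capped score of [1] gives the estimator

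$$\widehat V_{\rm cap}(\pi)=\sum_t\gamma^{t-1}P_n[\min(\eta_t^\pi,\Lambda_t)Y_t],\qquad\eta_t^\pi=I_t^\pi\prod_{s\le t}q_{\kappa_s}(Z_s).$$

**Theorem 7.1** (Capping dichotomy).

*(a) We have $\theta^\star/2\ge\alpha/(1+\alpha)$, with equality if and only if some critical pair is noiseless.*

*(b) Let $\beta>\alpha/(1+\alpha)$, and prescribe any law for $(X_1,J_1)$. For all large $n$, there are an environment with that first stage and a constant policy $\pi$ such that, with probability at least $1/26$,*

$$V(\pi)-\widehat V_{\rm cap}(\pi)\ge n^{-\beta}$$

*simultaneously for all caps $\Lambda_t\in[0,\infty]$.*

*Proof.* (a) Put $p=1+\alpha$ and $\theta_0=2\alpha/(1+\alpha)$. In each cell, define

$$F(\zeta)=\gamma^{-1}(\gamma q)^{p(1-\zeta/2)}.$$

The fourth moments make this an analytic family, and $F(\theta_0)=q$. By (7.1), $[\![F]\!]\le1/\gamma$. Hence $\theta^\star\ge\theta_0$.

Suppose a critical pair $(j,a)$ is noiseless. For $\theta\in(\theta_0,1)$, put $p'=2/(2-\theta)$, $B=\|\xi_{j,a}\|_{L^{p'}}$, and $r(S)=1/\mathbb P_j(A=a\mid S)$. Then $B>1/\gamma$. For any analytic family $\Phi$ with $\Phi(\theta)=q$, consider

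$$\zeta\mapsto\mathbb E_j\big[I\,(r(S)/B)^{p'\zeta/2}\,\Phi(\zeta)\big].$$

On the left edge it is bounded by $[\![\Phi]\!]$, because the multiplier is a unimodular function of $S$. On the right edge the same bound follows from Cauchy–Schwarz. At $\theta$ it equals $B$. Thus $\gamma N(\theta)>1$, and $\theta^\star=\theta_0$.

Now suppose no critical pair is noiseless. For each regime of a cell,

$$\mathbb E_j\big|\mathbb E_j[I(\gamma q)^{p-\mathrm ipy/2}\mid S]\big|\le\mathbb E(\gamma\xi_{j,a})^p\le1.$$

If the left side equals one, the pair is critical and $q^{-\mathrm ipy/2}$ is a function of $S$ on $\{A=a\}$. If this happened for two values of $y$ with irrational ratio, then $q$ itself would be a function of $S$ on that event. Equation (2.1) would make the pair noiseless. Equality therefore holds for at most countably many $y$.

There are finitely many regimes, so continuity gives an interval on which $\|F(\mathrm iy)\|_{(0)}\le e^{-\delta}/\gamma$ for some $\delta>0$. Take a nonzero smooth function $0\le u\le\delta$ supported in that interval. Let $\Psi$ be continuous on $\mathbb S$ and holomorphic inside, with bounded real part equal to $u$ on the left edge and zero on the right edge. Then $\operatorname{Re}\Psi(\theta_0)>0$.

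The family $F_1=e^{\Psi-\Psi(\theta_0)}F$ satisfies $F_1(\theta_0)=q$ and $[\![F_1]\!]<1/\gamma$. For $\theta$ slightly above $\theta_0$, the family $F_1+q-F_1(\theta)$ shows that $\gamma N_\kappa(\theta)<1$. This holds in every cell, so $\theta^\star>\theta_0$.

(b) Use a critical pair $(j,a)$ at every stage after the first, and let $\pi$ always play $a$. Set $Y_t=1$ at one stage $t$, chosen below, and make all other rewards zero. Write $\eta=\eta_t^\pi$. For every choice of caps, the underestimation is at least $\gamma^{t-1}(1-P_n\eta)$.

Put $\Sigma=\log(\gamma^t\eta)$ and $l=p^{-1}\log(26n)$. The number $b_1=\mathbb Ee^{p\Sigma}$ lies in $(0,1]$ and does not depend on $t$. By Markov's inequality, some sampled trajectory has $\Sigma>l$ with probability at most $1/26$.

Feige's inequality [24] states that a sum of independent nonnegative variables, each with mean at most one, is below its mean plus one with probability at least $1/13$. Apply it to $\eta\mathbf 1(\Sigma\le l)$. With probability at least $1/26$, the underestimation is then at least

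$$\mathbb E[e^\Sigma;\,\Sigma>l]-1/n.$$

Let $\mathbb Q$ have density $e^{p\Sigma}/b_1$. Under $\mathbb Q$, the increments of $\Sigma$ after the first are independent and identically distributed. Their mean $\mu$ is the derivative at $p$ of $u\mapsto\mathbb E(\gamma\xi_{j,a})^u$. It is finite, and it is positive because this convex function equals $\gamma$ at $1$ and equals $1$ at $p$.

Take $t=\lceil(1+\delta)l/\mu\rceil$. The law of large numbers gives $\mathbb Q\{l<\Sigma\le(1+2\delta)l\}\to1$. For large $n$,

$$\mathbb E[e^\Sigma;\,\Sigma>l]=b_1\mathbb E_{\mathbb Q}[e^{-\alpha\Sigma};\,\Sigma>l]\ge\frac{b_1}2(26n)^{-(1+2\delta)\alpha/(1+\alpha)}.$$

A sufficiently small $\delta$ proves the claim. □

**Example 7.1** (Binary proxies). In the bridge-only model with one stratum and binary proxies, let $q_a$ take the values $3/2$ and $6$ for both actions. The polytope has two vertices. At each, one action gives these values probabilities $2/9$ and $1/9$, and the other gives them $2/3$ and $0$.

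For $\gamma>\sqrt2/3$, the critical pairs are of the first kind and are not noiseless. If the first-stage vertex is uniform and $W_1$ indicates it, both matrices $\Gamma_\kappa$ are invertible. By Theorems 6.3 and 7.1, Algorithm 1 has polynomially smaller worst-case value error than capped weighting. This holds even when capped weighting is given the true bridge and the best caps in hindsight.

### 7.2. A logistic–Gaussian design

The gap between the exponents can be an arbitrarily large factor. Consider a version of the benchmark in [1] with serially independent confounders and no covariates or drift in the logging law:

$$Z=U+\sigma\varepsilon,\qquad W=0.8U+0.75\varepsilon',\qquad\mathbb P(A=1\mid U,W,Z)=\varpi(U)=\frac1{1+e^{-gU}}.$$

Here $U,\varepsilon,\varepsilon'$ are independent standard normal variables and $g\ne0$. The bridges are

$$q_1(z)=1+\exp(-gz-g^2\sigma^2/2),\qquad q_0(z)=q_1(-z).$$

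**Corollary 7.1.** *For fixed $g$ and $\gamma$, as $\sigma\to\infty$, we have $\alpha=O(\sigma^{-2})$ and $\theta^\star\asymp1/\log\sigma$.*

*Proof.* For $1\le p\le2$, we have $\varpi(U)e^{-pgU}\ge1/2$ on $\{gU\le0\}$. Hence

$$\mathbb E[\mathbf 1(A=1)q_1(Z)^p]\ge\mathbb E[\varpi(U)e^{-pgU}]\,e^{p(p-1)g^2\sigma^2/2}\ge\tfrac14e^{(p-1)g^2\sigma^2/2}.$$

Thus (7.1) applies for large $\sigma$, and $\alpha\le2\log(4/\gamma^2)/(g\sigma)^2$.

For the lower bound on $\theta^\star$, let $\sigma>e$, $\vartheta=1/\log\sigma$ and $\beta(\zeta)=g\sigma^{\vartheta-\zeta}$. Set

$$F(\zeta)(z)=1+\exp\{-\beta(\zeta)z-\beta(\zeta)^2\sigma^2/2\}.$$

Then $F(\vartheta)=q_1$ and $\mathbb E[IF(\zeta)\mid S]=\varpi(U)(1+e^{-\beta(\zeta)U})$. We have $|\beta|=e|g|$ on the left edge and $|\beta|=e|g|/\sigma$ on the right edge. Gaussian integration gives $[\![F]\!]\le M_g:=1+e^{19g^2}$. The other action is symmetric. By Corollary 3.1, $N(\theta)\le M_g^{\theta\log\sigma}$ for $\theta\le\vartheta$. Therefore

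$$\theta^\star\ge\frac{\min\{1,\ \log(1/\gamma)/\log M_g\}}{\log\sigma}.$$

For the upper bound, take $\phi=\mathbb E[\varpi(U)\mid W,A=1]-\varpi(U)$. Its mean is

$$b=\mathbb E\big[\operatorname{Var}(\varpi\mid W)/\mathbb E(\varpi\mid W)\big]>0,$$

which does not depend on $\sigma$. Also $\mathbb E[\phi\mid W,A=1]=0$. By Pinsker's inequality, $\mathbb E[\bar\phi^2\mid A=1]$ is at most twice the mutual information of $U$ and $Z$ given $W$ and $A=1$. Comparing $N(U,\sigma^2)$ with $N(0,\sigma^2)$ bounds that information by $\mathbb E[U^2\mid A=1]/(2\sigma^2)$.

Thus $\phi$ is a $(1,1/\sigma,b)$-witness. Concatenation gives $\mathfrak M_n\ge(\gamma b)^r/16$ whenever $\sigma^{-2r}\le v/n$. Comparison with Theorem 6.2 yields $\theta^\star\le\log\{1/(\gamma b)\}/\log\sigma$. □

## 8. Discussion

A large bridge product can have two causes: a latent path on which the target actions were unlikely, or an unlucky run of proxy noise. A cap treats them alike. The bias seminorm in (3.1) distinguishes them, because it averages over proxy noise before taking an absolute value. An oscillating correction can therefore remove much variance while adding little bias. When a critical bridge is noiseless, this cancellation is unavailable and the tail exponent is optimal. The lower bound of [1] is built in a noiseless model, so our results do not conflict with it.

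The scope is as follows. Rates are determined up to subpolynomial factors. The design has finitely many strata and regimes, and the one-stage bridge is square integrable. For continuous proxies the design is treated as known; adaptation is proved for the finite bridge-only model. The environment has unrestricted memory, so Markov submodels may be easier [7, 8]. The cost of maximizing (5.1) over policies is not addressed.

## 9. Conclusions and future work

In this model, the horizon cost of proximal policy learning is determined by one function of the one-stage design. The point at which $N(\theta)$ crosses $1/\gamma$ gives the discounted minimax exponent, and the slope of $\log N$ at zero gives the undiscounted sample-size threshold. Split and gated weights attain both.

Three questions remain open here: the exact subpolynomial factor at $\theta^\star$, adaptation to nonparametric proxy channels, and the analogue of $N$ when the confounder follows a specified Markov kernel.
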